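\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper,left=2.7cm,right=2.3cm,top=3cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{On space-time FEM for time-optimal control problems with mixed and pointwise endpoint constraints: error estimates beyond the measure condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study the minimal time needed to steer the heat equation into a maximum-norm ball under mixed control-state constraints. The domain is smooth and convex, and the target (the center of the ball) is a $C^2$ steady state which satisfies the mixed constraints strictly. For every such target the usual measure condition on the adjoint state fails with every exponent, and so does every growth condition of power type. We prove that the standard finite element method, on quasi-uniform meshes and with time step $\tau=O(h^2)$, nevertheless gives the bang-bang control with $L^1$ error $O(h|\log h|^{12})$ for an open and dense set of targets. For these targets the order is optimal up to the logarithm whenever the control switches. The error in the minimal time is $O(h^2|\log h|^3)$ for all targets in the class. The control estimate rests on a bound for the relative error of the discrete heat kernel in a region where the kernel is exponentially small.}

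\section{Introduction}

Let $\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, be a bounded convex domain with $C^\infty$ boundary $\Gamma$, and put $Q_T=\Omega\times(0,T)$, $\Sigma_T=\Gamma\times[0,T]$. We look for a time $T>0$, a control $w\in L^\infty(Q_T)$ and a state $y\in C(\overline Q_T)$ which solve
\begin{align}
&T\to\min\\
&\text{s.t.}\notag\\
(P)\qquad&\partial_ty-\Delta y=w\ \text{ in }Q_T,\qquad y=0\ \text{ on }\Sigma_T,\qquad y(0)=y_0,\\
&|y(x,T)-y_\Omega(x)|\le\lambda\quad\forall x\in\Omega,\label{end}\\
&a\le w+\alpha y\le b\quad\text{a.e. in }Q_T,\label{mixed}
\end{align}
where $a<b$, $\alpha\ge0$ and $\lambda>0$. Thus the final state must be within the tolerance $\lambda$ of the target $y_\Omega$ at every point.

The closest earlier works have an $L^2$ ball in place of \eqref{end}. Bonifacius, Pieper and Vexler analyzed its space-time discretization with a Tikhonov term in \cite{BPV1} and without one in \cite{BPV2}. Their algebraic rates for bang-bang controls require the adjoint state $\varphi$ to satisfy the \emph{measure condition}
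\begin{equation}\label{MC}
|\{(x,t):|\varphi(x,t)|\le\varepsilon\}|\le C\varepsilon^\kappa\quad\text{for some }\kappa>0 .
\end{equation}
This is the standard hypothesis for bang-bang problems; see also \cite{CWW,DaHi,DeHi}. Khanh and Kien \cite{KK} considered the mixed constraint \eqref{mixed} and continuous piecewise linear controls, with the aim of avoiding assumptions on the nodal set of $\varphi$. They assume a second-order condition which implies quadratic growth, and they state an $L^q$ error of order $(\tau+h)^{1/q}$, up to logarithms. In both approaches the rate comes from stability: a nearly optimal control must be close to the optimal one.

For $(P)$ this kind of stability is only logarithmic. The terminal value of $\varphi$ is a measure on the set where \eqref{end} is active, so away from that set $\varphi$ is exponentially small in the remaining time. Hence \eqref{MC} always fails, and a control which is optimal up to $\varepsilon$ can be at distance $c/|\log\varepsilon|$ from the solution (Proposition \ref{fail}).

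The aim of this paper is to show that the discrete solutions still converge with essentially the best possible order. We use the discretization of \cite{KK}, with quasi-uniform meshes and $\tau=O(h^2)$, and targets which are strictly admissible $C^2$ steady states. After rescaling time to $(0,1)$, Theorem \ref{main} gives
\begin{equation}\label{intro}
|T_\sigma-T_*|\le Ch^2|\log h|^3,\qquad
\|\hat w_\sigma-\hat w_*\|_{L^q(Q_1)}\le C\big(h|\log h|^{12}\big)^{1/q}\quad(1\le q<\infty).
\end{equation}
The first estimate holds for all these targets. The second holds for \emph{regular} targets, which form an open and dense subset in the $C^2$ topology (Theorem \ref{generic}). It is matched by a lower bound $ch^{1/q}$ if the control switches. For the remaining targets we prove convergence of the controls without a rate, and we do not decide whether a prescribed target is regular.

The idea is to compare relative errors. We split $\varphi$ into two positive solutions, generated by the two signs of the multiplier, and take the logarithm of their quotient, multiplied by the remaining time, as switching function. For regular targets this function satisfies a linear measure condition up to the final time, where its zero set becomes part of the Voronoi diagram of the active points. We then show that the quotient of the discrete and the exact heat kernel is $\exp O(h|\log h|^7/t^2)$ at interior nodes for $t\ge h|\log h|^{12}$. No discrete maximum principle is available for this purpose; see \cite{CHT,TW} for the failure of positivity at small times.

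The kernel estimate adapts the exponential weights of Davies \cite{Dav} and the chaining argument for Gaussian lower bounds (see \cite{FS}) to a kernel which changes sign. Error bounds for positions and masses of Dirac measures were obtained in \cite{LVW} for an identification problem. The finite switching caused by maximum-norm objectives in boundary control goes back to \cite{GW}. Genericity of the bang-bang property, without rates, is studied in \cite{DW}.

Section 2 treats the continuous problem: optimality conditions, the failure of \eqref{MC}, and regular targets. Section 3 contains the kernel estimate, the main theorem and an example.

\section{Results for the continuous problem}

We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ product, $\|\cdot\|_q$ for the $L^q(\Omega)$ norm, $\mathcal M=C_0(\Omega)^*$ for the space of measures, and $d(x)=\operatorname{dist}(x,\Gamma)$. A function $u$ on $Q_T$ is rescaled to $Q_1$ by $\hat u(x,s)=u(x,Ts)$. The positive constants $c,C$ may depend on the data, but not on the discretization.

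\subsection{The heat kernel}

Let $E(t)$ be the Dirichlet heat semigroup and $G(x,z,t)$ its kernel. Put
\[
g(x,t)=(4\pi t)^{-N/2}e^{-|x|^2/4t},\qquad \beta(x,z,t)=\frac{G(x,z,t)}{g(x-z,t)},\qquad \omega(x,t)=\min\Big(1,\frac{d(x)}{\sqrt t}\Big).
\]
Bounds of the type (i) below are known, see \cite{Ser}. We include a short proof.

\begin{lemma}\label{heat}
Fix $\bar T>0$ and a compact set $K\subset\Omega$. Let $x\in\Omega$ and $0<t\le\bar T$.
\begin{enumerate}[(i)]
\item For $z\in\Omega$,\quad $c\,\omega(x,t)\omega(z,t)\le\beta(x,z,t)\le\min\big(1,\,d(x)(d(x)+|x-z|)/t\big)$.
\item For $z\in K$,\quad $t|\nabla_z\log G|+t^2|\partial_t\log G|\le C$.
\item For $z,z'\in K$ the function $B=\log\big(\beta(x,z,t)/\beta(x,z',t)\big)$ is smooth up to $x\in\Gamma$, and $|B|+t|\nabla_xB|\le C$. Let $x_0\in\overline\Omega$ and $\mathbf e\in\mathbb R^N$, with $\mathbf e$ tangent to $\Gamma$ at $x_0$ if $x_0\in\Gamma$. Then $t\,\mathbf e\cdot\nabla_xB\to0$ as $(x,t)\to(x_0,0)$, uniformly in $z,z'$.
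\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\gamma$ be the distance from $z$ to the tangent plane at a boundary point nearest to $x$. Then $d(z)\le\gamma\le d(x)+|x-z|$. Comparison with a half-space gives
\begin{equation}\label{half}
\beta\le1-e^{-d(x)\gamma/t},
\end{equation}
and the upper bound follows.

Next, $\beta$ is the probability that a Brownian bridge from $x$ to $z$ stays in $\Omega$. Let $\varrho$ be the minimum of $\sqrt t$ and the interior ball radius. Choose $B(x',\varrho)\subset\Omega$ with $\varrho-|x-x'|=\min(d(x),\varrho)$, and likewise $B(z',\varrho)$. All balls of radius $\varrho$ centered on $[x',z']$ lie in $\Omega$. Subtracting the linear path from $x'$ to $z'$ from the bridge gives $\beta(x,z,t)\ge\beta_{B(0,\varrho)}(x-x',z-z',t)$. Scaling to the unit ball and Hopf's lemma yield the lower bound. The same comparison with a fixed radius shows that $\beta\to1$ as $t\to0$, locally uniformly in $\Omega\times\Omega$.

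(ii), (iii) Let $z\in K$. Near $\Gamma$ we have $\gamma=d+(z-x)\cdot\nabla d$, so $\psi=d\gamma$ is smooth there. For $0<\vartheta<1$ and $F=g(x-z,t)e^{-\vartheta\psi/t}$,
\[
(\partial_t-\Delta_x)F=\vartheta t^{-2}F\,\big[\psi+t\Delta\psi-\vartheta|\nabla\psi|^2+(z-x)\cdot\nabla\psi\big].
\]
The bracket equals $(1-\vartheta)\gamma^2>0$ for $x\in\Gamma$ and $t=0$. So it is positive for $d(x)\le d_1$ and $t\le t_1$, with suitable $t_1$ and $d_1<\min_Kd$. Decrease $t_1$ so that $\beta\ge\vartheta$ on $\{d=d_1\}$. The maximum principle gives $g-G\le F+(1-\vartheta)g$ in this strip. Since $\vartheta$ is arbitrary, \eqref{half} implies
\begin{equation}\label{layer}
\beta-(1-e^{-\psi/t})\to0\quad\text{as }t\to0,
\end{equation}
uniformly for $z\in K$ and $x$ in a fixed neighborhood of $\Gamma$.

Take sequences $x_n\to x_0$, $z_n\to z_0$ in $K$, and $t_n\to0$. We have $\partial_t\beta-\Delta_x\beta+t^{-1}(x-z)\cdot\nabla_x\beta=0$. Hence the functions $\beta_n(X,\theta)=\beta(x_n+t_nX,z_n,t_n+t_n^2\theta)$ solve heat equations with drifts whose derivatives of all orders are locally bounded, uniformly in $n$. Along a subsequence one of two cases occurs.

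If $d(x_n)/t_n\to\infty$, then $\beta_n\to1$ locally in $C^1$, by interior estimates. Otherwise $d(x_n+t_nX)/t_n$ tends to an affine function $X_\nu$ whose gradient is normal to $\Gamma$ at $x_0$. By \eqref{layer} and boundary Schauder estimates, $\beta_n\to1-e^{-\gamma X_\nu}$ locally in $C^2$ up to the flattened boundary. Therefore $t_n\beta_n/d\to(1-e^{-\gamma X_\nu})/X_\nu$ locally in $C^1$. This limit is positive and depends only on $X_\nu$.

The two cases prove (iii) for small $t$, together with
\begin{equation}\label{two}
c\min(1,d(x)/t)\le\beta(x,z,t)\le C\min(1,d(x)/t)\qquad(z\in K).
\end{equation}
For $t$ bounded away from zero, $G/d(x)$ is smooth and positive up to $\Gamma$ by Hopf's lemma, which gives the same assertions. Finally, $\beta$ satisfies the analogous equation in $(z,t)$. Interior estimates on cylinders of size $ct\times ct^2$, and \eqref{two} on a neighborhood of $K$, give (ii).
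\end{proof}

\subsection{Existence and optimality conditions}

Let $X=\{z\in C^2(\overline\Omega):z|_\Gamma=0\}$. From now on we assume:
\begin{itemize}
\item[$(H1)$] $y_0\in C_0(\Omega)$;
\item[$(H2)$] $y_\Omega\in\mathcal T:=\{z\in X:\ a<-\Delta z+\alpha z<b\text{ in }\overline\Omega,\ \|y_0-z\|_\infty>\lambda\}$.
\end{itemize}
The set $\mathcal T$ is open in $X$. It contains $0$ if $a<0<b$ and $\|y_0\|_\infty>\lambda$.

As in \cite{KK} we put $u=w+\alpha y$. We also reverse time, $v(s)=u(T-s)$. With $S(s)=e^{-\alpha s}E(s)$, the residual $y(T)-y_\Omega$ is
\[
r(T,v)=S(T)y_0+\int_0^TS(s)v(s)\,ds-y_\Omega .
\]
On $\{a\le v\le b\}$ this map is continuous from the weak$^*$ topology to $C_0(\Omega)$. Following \cite{BK}, we consider the distance function $\delta(T)=\min_{a\le v\le b}\|r(T,v)\|_\infty$. For $\mu\in\mathcal M$ put $\varphi_\mu(s)=S(s)\mu$ and
\[
D(T,\mu)=\min_{a\le v\le b}\langle\mu,r(T,v)\rangle=\langle\mu,S(T)y_0-y_\Omega\rangle+\int_0^TH(\varphi_\mu(s))\,ds,
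\]
where $H(\phi)=\int_\Omega\min(a\phi,b\phi)$. The minimax theorem gives $\delta(T)=\max_{\|\mu\|\le1}D(T,\mu)$. Note that $D$ is locally Lipschitz in $T>0$, uniformly for $\|\mu\|\le1$.

\begin{proposition}\label{opt}
There is $\kappa_0>0$ such that
\begin{equation}\label{decay}
\delta(T+t)\le e^{-\kappa_0t}\delta(T)\qquad(T,t\ge0).
\end{equation}
Problem $(P)$ has a unique solution. A pair $(T,v)$ is this solution if and only if $\|r(T,v)\|_\infty\le\lambda$ and there is a multiplier $\mu\in\mathcal M$, $\|\mu\|=1$, with
\begin{equation}\label{KKT}
r(T,v)=\pm\lambda\ \text{ on }\supp\mu^\pm,\qquad v=a\ \text{ where }\varphi_\mu>0,\qquad v=b\ \text{ where }\varphi_\mu<0 .
\end{equation}
\end{proposition}

\begin{proof}
All states with $a\le u\le b$ are bounded, uniformly in time. By $(H2)$, for small $\kappa_0$ any of them can be continued with the admissible control $u=-\Delta y_\Omega+\alpha y_\Omega-\kappa_0(y-y_\Omega)$. This gives \eqref{decay}. Since $\delta$ is continuous and $\delta(0)>\lambda$, the minimal time exists and is the only root of $\delta(T)=\lambda$.

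For $\|\mu\|=1$ we have $\|r\|_\infty\ge\langle\mu,r\rangle\ge D(T,\mu)$. The stated conditions say exactly that all three numbers equal $\lambda$, so the characterization follows from the minimax identity. The function $\varphi_\mu\not\equiv0$ is analytic in $\Omega\times(0,\infty)$. Its zero set is therefore null, and \eqref{KKT} determines $v$.
\end{proof}

We denote the optimal objects by $T_*,y_*,w_*,u_*,v_*,r_*$. For $\mu\ne0$, let $v_\mu$ be the control defined by the sign rule in \eqref{KKT}. The next lemma shows in particular that $r_*$ is $C^2$ near the support of any multiplier.

\begin{lemma}\label{smooth}
Let $F_+,F_-\subset\Omega$ be disjoint compact sets. Suppose $\supp\mu_k^\pm\subset F_\pm$, $\mu_k^\pm\rightharpoonup^*\mu^\pm$, $\mu\neq0$ and $T_k\to T>0$. Then $r(T_k,v_{\mu_k})\to r(T,v_\mu)$ uniformly in $\Omega$, and in $C^2$ on a neighborhood of $\supp\mu$.
\end{lemma}

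\begin{proof}
Since $\varphi_{\mu_k}\to\varphi_\mu$ pointwise, $v_{\mu_k}\to v_\mu$ a.e., and uniform convergence follows. Let $4\varrho$ be less than the mutual distances of $F_+$, $F_-$ and $\Gamma$. If $\operatorname{dist}(x,\supp\mu^+)\le\varrho/2$ and $k$ is large, then $\mu_k^+(B(x,\varrho))\ge c$. By Lemma \ref{heat}(i),
\[
s^{N/2}\varphi_{\mu_k}(x,s)\ge ce^{-\varrho^2/4s}-Ce^{-9\varrho^2/4s}>0\qquad(s\le s_1),
\]
with $s_1$ independent of $k$. So $v_{\mu_k}=a$ on a fixed cylinder over $\supp\mu^+$, and similarly $v_{\mu_k}=b$ over $\supp\mu^-$. By interior regularity the final states are bounded in $C^3$ near $\supp\mu$.
\end{proof}

\subsection{Failure of the measure condition}

\begin{proposition}\label{fail}
Let $y_\Omega\in\mathcal T$, let $\mu$ be any multiplier, and let $\varepsilon>0$ be small. Then
\[
|\{(x,s)\in Q_{T_*}:|\varphi_\mu|\le\varepsilon\}|\ge c/|\log\varepsilon| .
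\]
Moreover, there is a feasible pair $(T,u)$ with $T\le T_*+\varepsilon$ and $\|\hat u-\hat u_*\|_{L^1(Q_1)}\ge c/|\log\varepsilon|$.
\end{proposition}

\begin{proof}
Since $r_*=0$ on $\Gamma$, there are concentric balls $B\Subset B'\subset\Omega$ with $|r_*|\le\lambda/2$ on $B'$. For $x\in B$, $z\notin B'$ and $s\le s_1:=c/|\log\varepsilon|$ we have $g(x-z,s)\le\varepsilon^2$. As $\mu$ vanishes on $B'$, the first assertion follows.

Now replace $v_*$ by $(a+b)/2$ on $B\times(0,s_1)$. The residual changes by at most $(b-a)s_1\le\lambda/2$ on $B'$, and by at most $C\varepsilon^2$ elsewhere. The continuation used for \eqref{decay} restores \eqref{end} in time $C\varepsilon^2$. Since $\hat u_*$ takes only the values $a$ and $b$, the new control has distance at least $cs_1$ from it.
\end{proof}

\subsection{Regular targets}

Let $\mu=\sum_{j=1}^nm_j\delta_{x_j}$, with distinct $x_j\in\Omega$ and nonzero masses of both signs. Our switching function is
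\[
f(x,s)=s\log\frac{\sum_{m_j>0}|m_j|\,G(x,x_j,s)}{\sum_{m_j<0}|m_j|\,G(x,x_j,s)} .
\]
It is smooth on $\overline\Omega\times(0,\infty)$ and has the sign of $\varphi_\mu$. Put $d_\pm(x)=\operatorname{dist}(x,\supp\mu^\pm)$. We say that the points $x_j$ are in \emph{general position} if:
\begin{itemize}
\item[$(G1)$] for each index set $I$ with $|I|\ge2$ and $i_0\in I$, zero is a regular value of the map $x\mapsto(|x-x_i|^2-|x-x_{i_0}|^2)_{i\in I\setminus\{i_0\}}$ on $\overline\Omega$, and of its restriction to $\Gamma$;
\item[$(G2)$] different pairs of points have different bisecting hyperplanes.
\end{itemize}
These conditions are open. They are dense by the parametric transversality theorem, because at a zero of the map in $(G1)$ its $i$-th component has nonzero derivative with respect to $x_i$.

\begin{definition}
A target $y_\Omega\in\mathcal T$ is \emph{regular} if:
\begin{itemize}
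\item[$(R1)$] the set $\{|r_*|=\lambda\}=\{x_1,\dots,x_n\}$ is finite, there is a multiplier $\mu=\sum m_j\delta_{x_j}$ with all $m_j\ne0$, and the matrices $\nabla^2r_*(x_j)$ are invertible;
\item[$(R2)$] either $n=1$, or the $m_j$ have both signs, the $x_j$ are in general position, and $\nabla_{x,s}f\ne0$ at all zeros of $f$ in $\overline\Omega\times(0,T_*]$.
\end{itemize}
\end{definition}

The next lemma is the substitute for \eqref{MC}.

\begin{lemma}\label{level}
Let $y_\Omega$ be regular and $n\ge2$. Then $|\nabla_xf|\le C$ and $|f-\frac14(d_-^2-d_+^2)|\le Cs$ in $Q_{T_*}$. There is $s_0\in(0,T_*)$ such that, for all $\theta>0$,
\begin{equation}\label{sub}
\sup_{s\le s_0}|\{x\in\Omega:|f(x,s)|\le\theta\}|+|\{(x,s)\in\Omega\times(s_0,T_*):|f|\le\theta\}|\le C\theta .
\end{equation}
Moreover, $\nabla_xf\ne0$ at the zeros of $f$ in $\overline\Omega\times(0,s_0]$, and this remains true after small changes of the $x_j$ and $m_j$.
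\end{lemma}

\begin{proof}
Put $\beta_j=\beta(x,x_j,s)$. Let $p_j$ be $|m_j|G(x,x_j,s)$ divided by the sum of these terms over the masses with the sign of $m_j$. Then
\[
\nabla_xf=\sum_{m_i>0>m_j}p_ip_j\Big[\frac{x_i-x_j}2+s\nabla_x\log\frac{\beta_i}{\beta_j}\Big].
\]
The first two bounds follow from Lemma \ref{heat}(iii).

Let $x_0\in\overline\Omega$ satisfy $d_+(x_0)=d_-(x_0)$, and let $I$ index the points nearest to $x_0$. By $(G1)$ there is a vector $\mathbf e$, tangent to $\Gamma$ if $x_0\in\Gamma$, with $\mathbf e\cdot(x_i-x_j)=4$ whenever $i,j\in I$ and $m_i>0>m_j$. For $j\notin I$ and $x$ near $x_0$ we have $p_j\le Ce^{-c/s}$. By Lemma \ref{heat}(iii), $\mathbf e\cdot\nabla_xf\ge1$ on a convex set $\overline\Omega\cap B(x_0,\varrho)$ for all small $s$, also after small changes of the $x_j$ and $m_j$.

Finitely many such sets cover $\{d_+=d_-\}$, and outside them $|f|\ge c$ for small $s$. Integration along lines parallel to $\mathbf e$ bounds the first term in \eqref{sub}. The second is bounded in the same way, by $(R2)$ and compactness.
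\end{proof}

For a regular target, fix balls $B_j\Subset\Omega$ centered at $x_j$, with disjoint closures, on which $r_*$ has the sign of $m_j$ and
\begin{equation}\label{quad}
\lambda-|r_*(z)|\ge c|z-x_j|^2 .
\end{equation}
We call $\nu\in\mathcal M$ \emph{adapted} if $\|\nu\|=1$, $\nu$ is concentrated on $\bigcup B_j$, and $m_j\nu\ge0$ on each $B_j$.

\begin{lemma}\label{dual}
Let $y_\Omega$ be regular. If $\nu$ is adapted and $D(T_*,\nu)\ge\lambda-\varepsilon$, then for each $j$
\[
\int_{B_j}|z-x_j|\,d|\nu|(z)+|\nu(B_j)-m_j|\le C\sqrt\varepsilon .
\]
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_\mu$. The definition of $D$ and \eqref{KKT} give
\begin{equation}\label{gap}
\lambda-D(T_*,\nu)=\int(\lambda-|r_*|)\,d|\nu|+(b-a)\int_{Q_{T_*}\cap\{\varphi\varphi_\nu<0\}}|\varphi_\nu| .
\end{equation}
By \eqref{quad} and the Cauchy--Schwarz inequality, this bounds the first moments. For $n=1$ there is nothing more to prove.

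Let $n\ge2$. For $\mathbf c\in\mathbb R^n$ put $\psi_{\mathbf c}=\sum\mathbf c_j\varphi_{\delta_{x_j}}$. We claim that $\psi_{\mathbf c}$ vanishes on $Z=\{\varphi=0\}\cap Q_{T_*}$ only if $\mathbf c$ is a multiple of $m=(m_j)$.

The set $\{d_+=d_-\}$ separates $\Omega$, so it is not covered in $\Omega$ by finitely many affine subspaces of codimension two. By $(G2)$ it contains a point $x_0\in\Omega$ which lies on exactly one bisector, say that of $x_1$ and $x_2$. Then $d_--d_+$ changes sign at $x_0$, so $(x_0,0)$ is a limit of points of $Z$. After subtracting a multiple of $m$ we may assume $\mathbf c_1=0$. The distances $|x_0-x_j|$, $j\ge2$, are distinct. If $\mathbf c\ne0$, the nonzero term of $\psi_{\mathbf c}$ with the smallest distance dominates the others near $(x_0,0)$, and $\psi_{\mathbf c}\ne0$ there. This proves the claim.

Hence there is a finite set $Z_0\subset Z$ with $\max_{Z_0}|\psi_{\mathbf c}|\ge c_1|\mathbf c|$ for all $\mathbf c\perp m$. Write $(\nu(B_j))_j=\gamma m+\mathbf c$ with $\mathbf c\perp m$. Both $\gamma$ and $\mathbf c$ are bounded. On fixed small neighborhoods of the points of $Z_0$,
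\[
\varphi_\nu=\gamma\varphi+\psi_{\mathbf c}+O(\sqrt\varepsilon).
\]
Suppose $|\mathbf c|>C_1\sqrt\varepsilon$, with $C_1$ large. On one of these neighborhoods $\varphi_\nu-\gamma\varphi$ has constant sign, say positive, and is at least $c_1|\mathbf c|/4$. Since $\nabla_{x,s}\varphi\ne0$ on $Z_0$, the part of this neighborhood where $-c_2|\mathbf c|<\varphi<0$ has measure at least $c|\mathbf c|$. There $\varphi_\nu\ge c_1|\mathbf c|/8$ if $c_2$ is small. So \eqref{gap} gives $|\mathbf c|\le C\sqrt\varepsilon$ in every case. Finally, $1=\sum\operatorname{sign}(m_j)\nu(B_j)=\gamma+O(|\mathbf c|)$.
\end{proof}

\begin{theorem}\label{generic}
Under $(H1)$, the regular targets form an open and dense subset of $\mathcal T$ in the $C^2$ topology.
\end{theorem}

\begin{proof}
\emph{Density of $(R1)$.} Let $y_\Omega\in\mathcal T$ have the multiplier $\mu$. If $\mu$ has only one sign, then $v_*$ is constant, and we replace $\mu$ by a signed Dirac mass at a point of its support. Choose finite sums $\mu_k$ of Dirac masses with $\|\mu_k\|=1$, $\supp\mu_k^\pm\subset\supp\mu^\pm$ and $\mu_k^\pm\rightharpoonup^*\mu^\pm$. Put $r_k=r(T_*,v_{\mu_k})$ and $\epsilon_k=\|r_k-r_*\|_\infty$. Choose smooth functions as follows:
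\begin{itemize}
\item $0\le\chi\le1$ equals $1$ near $\supp\mu$ and is supported in the neighborhood from Lemma \ref{smooth};
\item $\varsigma\in C_c^\infty(\Omega)$ equals $\pm1$ on $\{\pm r_*\ge\lambda/2\}$;
\item $\pi_k$ is a positive multiple of $\prod_{z\in\supp\mu_k}|x-z|^2$ with $\|\pi_k\|_{C^2}\le1/k$.
\end{itemize}
By Lemma \ref{smooth}, the targets
\[
y_\Omega^k=y_\Omega+\chi(r_k-r_*)+\varsigma\big(\epsilon_k(1-\chi)+\pi_k\big)
\]
tend to $y_\Omega$ in $X$. For the target $y^k_\Omega$, the residual of $(T_*,v_{\mu_k})$ is
\[
\tilde r_k=r_*+(1-\chi)(r_k-r_*-\varsigma\epsilon_k)-\varsigma\pi_k .
\]
Let $k$ be large. On $\{|r_*|\ge\lambda/2\}$ we have $|\tilde r_k|\le|r_*|-\pi_k$, with equality near $\supp\mu$. Elsewhere $|\tilde r_k|<\lambda$. By Proposition \ref{opt}, $(T_*,v_{\mu_k})$ is optimal for $y_\Omega^k$ with multiplier $\mu_k$. Condition $(R1)$ holds, and either $n=1$ or both signs occur.

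\emph{Density of $(R2)$.} Assume $(R1)$, with masses of both signs. Move the $x_j$ slightly to points $x_j^k$ in general position. Multiplying the positive masses by $e^\vartheta$ adds $\vartheta$ to $f/s$. By Sard's theorem there are arbitrarily small $\vartheta$ for which zero becomes a regular value. After normalization we obtain measures $\mu_k\rightharpoonup^*\mu$ which satisfy $(R2)$.

Put $r_k=r(T_*,v_{\mu_k})$, and let $\chi_j\in C_c^\infty(\Omega)$ have disjoint supports and equal $1$ near $x_j$. Add to the target the function
\[
\sum_j\chi_j(x)\big[r_k(x_j^k)-r_*(x_j)+\nabla r_k(x_j^k)\cdot(x-x_j^k)\big],
\]
which tends to zero in $X$ by Lemma \ref{smooth}. The new residual has a critical point at $x_j^k$ with value $r_*(x_j)=\pm\lambda$. For large $k$ its Hessian is definite on a fixed ball around each $x_j$, and its modulus is less than $\lambda$ outside these balls. By Proposition \ref{opt}, the new target is regular.

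\emph{Openness.} Let $y_\Omega$ be regular and $y_\Omega^k\to y_\Omega$ in $X$. The distance functions converge uniformly, so the minimal times converge by \eqref{decay}. Every weak$^*$ limit of the optimal controls is optimal, hence equal to $v_*$. Thus the optimal residuals $r_k$ tend to $r_*$ uniformly. Their multipliers $\mu_k$ are adapted for large $k$, and $D(T_*,\mu_k)\to\lambda$.

Lemma \ref{dual} gives $\mu_k^\pm\rightharpoonup^*\mu^\pm$, and then Lemma \ref{smooth} gives $r_k\to r_*$ in $C^2$ near each $x_j$. So each $B_j$ contains exactly one active point. This point is nondegenerate and tends to $x_j$, and its mass tends to $m_j$. This is $(R1)$. General position persists. The gradient condition in $(R2)$ persists for $s\le s_0$ by Lemma \ref{level}, and for $s\ge s_0$ by compactness.
\end{proof}

\section{Numerical approximation of $(P)$}

Let $\sigma=(\tau,h)$, where $\tau=1/M$, and put $\ell=|\log h|$. We assume:
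\begin{itemize}
\item[$(H3)$] The meshes are quasi-uniform simplicial triangulations, of size $h$, of polyhedra $\Omega_h\subset\Omega$. The boundary nodes lie on $\Gamma$, $d\le C_0h^2$ on $\Omega\setminus\Omega_h$, and $\tau\le C_0h^2$.
\end{itemize}
Let $V_h$ be the space of continuous piecewise linear functions on $\overline\Omega_h$, with nodal basis $e_l$. Let $Y_h$ be the subspace with zero boundary values, extended by zero to $\Omega$. We write $P_h$, $I_h$ and $\Delta_h$ for the $L^2$ projection, the nodal interpolation and the discrete Laplacian associated with $Y_h$. Interior nodes satisfy $d\ge ch$. Throughout, $h$ is sufficiently small.

\subsection{Approximation of the heat kernel}

Fix $\bar T>0$ and a step $0<k\le\bar TC_0h^2$. For $t\in k\mathbb N$ with $0<t\le\bar T$, let $E_\sigma(t)=(I-k\Delta_h)^{-t/k}P_h$. Its kernel $G_\sigma(x,z,t)$ is symmetric, belongs to $Y_h$ in each variable, and has the semigroup property. Put $R=G_\sigma-G$. We use the following known results.
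\begin{enumerate}[(a)]
\item $P_h$, $\zeta(\zeta-\Delta_h)^{-1}P_h$ and $\zeta(\zeta-\Delta)^{-1}$ are bounded on $L^\infty(\Omega)$, uniformly in $h$ and $|\arg\zeta|\le3\pi/4$; see \cite{BTW}. Consequently $\|E_\sigma(t)-e^{t\Delta_h}P_h\|_{L^\infty\to L^\infty}\le Ck/t$; see \cite[Chapter 9]{Th}.
\item $\|\Delta_h^{-1}P_h-\Delta^{-1}\|_{L^\infty\to L^\infty}\le C\ell^2h^2$. This is the maximum-norm estimate of \cite{SW} combined with the $W^{2,p}$ estimate for $p=\ell$.
\item $\|\phi\|_\infty\le C\|\Delta_h\phi\|_2^{N/4}\|\phi\|_2^{1-N/4}$ for $\phi\in Y_h$; see \cite{Han} and \cite[(21)]{LVW}.
\end{enumerate}

\begin{lemma}\label{abs}
We have
\begin{equation}\label{K1}
\sup_x\int_\Omega|R(x,z,t)|\,dz\le C\min(1,\ell^2h^2/t).
\end{equation}
There is $C_1$ such that for $t\ge C_1h^2$
\begin{equation}\label{K2}
|R(x,z,t)|\le C\ell^2h^2t^{-1-N/2},\qquad |R(x,z,t)|\le Ch^{-N}e^{-|x-z|/\sqrt t}.
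\end{equation}
\end{lemma}

\begin{proof}
The difference $(\zeta-\Delta_h)^{-1}P_h-(\zeta-\Delta)^{-1}$ equals
\[
\big(I-\zeta(\zeta-\Delta_h)^{-1}P_h\big)\big(\Delta^{-1}-\Delta_h^{-1}P_h\big)\big(I-\zeta(\zeta-\Delta)^{-1}\big).
\]
By (a) and (b) its norm is at most $C\min(|\zeta|^{-1},\ell^2h^2)$. Laplace inversion and (a) give \eqref{K1}.

By (c), $\|E_\sigma(t)\|_{L^2\to L^\infty}\le Ct^{-N/4}$, so $|G_\sigma|\le Ct^{-N/2}$ for $t\ge2k$. Split $t=t_1+t_2$ into comparable parts. As a composition of kernels, $R(t)=R(t_1)G_\sigma(t_2)+G(t_1)R(t_2)$. This and \eqref{K1} give the first bound in \eqref{K2}.

For the second, let $\psi=e^{\xi\cdot x}$ with $h|\xi|$ small. For $\phi\in Y_h$ put $\phi'=\psi^2\phi-I_h(\psi^2\phi)$. Cellwise interpolation and inverse estimates give
\[
\|\psi^{-1}\phi'\|_2+h\|\psi^{-1}\nabla\phi'\|_2\le Ch|\xi|\,\|\psi\phi\|_2 .
\]
If $\phi=P_h\chi$, then $\|\psi\phi\|_2^2=(\phi-\chi,\phi')+(\chi,\psi^2\phi)$. So $P_h$ is bounded in the norm $\|\psi\cdot\|_2$, and likewise in $\|\psi^{-1}\cdot\|_2$. Since $P_h(\psi^2\phi)=\psi^2\phi+P_h\phi'-\phi'$, we get
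\[
(\nabla\phi,\nabla P_h(\psi^2\phi))\ge\|\psi\nabla\phi\|_2^2-C|\xi|\,\|\psi\nabla\phi\|_2\|\psi\phi\|_2\ge-C|\xi|^2\|\psi\phi\|_2^2 .
\]
Testing an implicit Euler step with $P_h(\psi^2\phi^i)$ gives $(1-Ck|\xi|^2)\|\psi\phi^i\|_2\le\|\psi\phi^{i-1}\|_2$. Hence $\|\psi E_\sigma(t)\chi\|_2\le C\|\psi\chi\|_2$ for $|\xi|=t^{-1/2}$ and $t\ge C_1h^2$.

Choose $\chi$ supported in one cell, with $\|\chi\|_2\le Ch^{-N/2}$, which represents evaluation at $z$ on $Y_h$. Take $\xi$ in the direction of $x-z$. The inverse estimate at $x$ gives $|G_\sigma|\le Ch^{-N}e^{-|x-z|/\sqrt t}$. The same bound holds for $G\le g$.
\end{proof}

\begin{theorem}\label{kernel}
Assume $(H3)$. For all interior nodes $x,z$ and all $t\in k\mathbb N$ with $\ell^{12}h\le t\le\bar T$,
\[
e^{-C\ell^7h/t^2}\,G(x,z,t)\le G_\sigma(x,z,t)\le e^{C\ell^7h/t^2}\,G(x,z,t).
\]
\end{theorem}

\begin{proof}
Denote the given time by $\bar t$, and put
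\[
L=\operatorname{diam}\Omega+\bar T+1,\qquad V=L/\bar t,\qquad t_0=(\ell^6hV^3)^{-1}.
\]
Then $V\ge1$, $\bar t\ge V^{-2}$, $hV\le L\ell^{-12}$ and $t_0\ge3V^{-2}$. Below, $t\in k\mathbb N\cap[V^{-2},\bar t\,]$ and $|\xi|\le V$. For a kernel $F$ put
\[
F^\xi(x,z,t)=e^{\xi\cdot(x-z)-t|\xi|^2}F(x,z,t).
\]
This operation respects composition, and $0\le G^\xi(x,z,t)\le g(x-z-2t\xi,t)$. Let $\|F\|$ be the larger of $\sup_x\int|F|\,dz$ and $\sup_z\int|F|\,dx$. Thus $\|G^\xi\|\le1$.

\medskip
\emph{Step 1: an upper bound.} Split $t$ into $n=\lceil2\ell^2V^2t\rceil$ parts $t_i\in k\mathbb N$ with $(2\ell V)^{-2}\le t_i\le(\ell V)^{-2}$. Put $G_i=G^\xi(t_i)$ and $R_i=R^\xi(t_i)$. Where $|x-z|\le(2N+4)\ell\sqrt{t_i}$, the exponential weight is bounded. Elsewhere the second bound in \eqref{K2} gives $|R_i|\le Ch^2$. So Lemma \ref{abs} yields
\[
\|R_i\|\le\eta,\qquad|R_i|\le\eta\,t_i^{-N/2},\qquad\eta:=C\ell^4h^2V^2,\qquad n\eta\le ChV\,t/t_0 .
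\]

Expand $G_\sigma^\xi(t)=\prod_i(G_i+R_i)$. A term with $j\ge1$ factors $R_i$ consists of at most $2j+1$ blocks, each of which is one $R_i$ or a run of consecutive $G_i$. Some block has length at least $t/(2j+1)$. Estimate this block pointwise and the others in the norm $\|\cdot\|$. The term is then at most $\eta^j(2j+1)^{N/2}t^{-N/2}\le(C\eta)^jt^{-N/2}$. Summation gives, for all $x,z\in\Omega$,
\begin{equation}\label{up}
|R^\xi(x,z,t)|\le(e^{Cn\eta}-1)\,t^{-N/2},\qquad|G_\sigma^\xi(x,z,t)|\le h^{-N}e^{t/t_0}.
\end{equation}

\emph{Step 2: times $t\le t_0$.} Let $x,z$ be interior nodes, and put $\omega_0(x)=\min(1,\ell Vd(x))\ge c\ell Vh$. By Lemma \ref{heat}(i) and Step 1,
\[
\int G_1(x,\zeta)\,d\zeta\le C\omega_0(x),\qquad\int|R_1(x,\zeta)|\,d\zeta\le\eta\le C\ell^3hV\omega_0(x).
\]
The same bounds hold for $G_n$ and $R_n$ at $z$. The product of the middle factors $G_i$ is at most $Ct^{-N/2}$. By the expansion of Step 1, it differs from the product of the middle factors $G_i+R_i$ by at most $ChVt^{-N/2}$. Therefore
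\[
|R^\xi(x,z,t)|\le C\ell^3hV\,\omega_0(x)\omega_0(z)\,t^{-N/2}.
\]
Take $\xi=(x-z)/2t$. Then $G^\xi\ge c\,\omega(x,t)\omega(z,t)t^{-N/2}$ by Lemma \ref{heat}(i). Since $\omega_0\le\ell V\sqrt t\,\omega(\cdot,t)$, we obtain
\begin{equation}\label{base}
|G_\sigma/G-1|\le C\ell^5hV^3t\le\tfrac12\qquad\text{if }|x-z|\le2Vt\text{ and }t\le t_0 .
\end{equation}
This proves the theorem if $\bar t\le t_0$.

\medskip
\emph{Step 3: a lower bound for $\bar t>t_0$.} Put $W=\ell/\sqrt{t_0}$ and $\Lambda=3(N+4)\ell/t_0$. Let $J$ be the least integer with $(3/2)^Jt_0\ge\bar t$. Then $J\le C\ell$ and $W/V=\ell^4\sqrt{hV}\le C\ell^{-2}$, so $2JW\le V/2$. We show by induction on $j\le J$ that
\begin{equation}\label{ind}
G_\sigma(x,z,t)\ge h^{-N-1}\exp\Big(-\frac{|x-z|^2}{4t}-\Lambda t\Big)
\end{equation}
for $t_0/3\le t\le(3/2)^jt_0$ and all interior nodes with $|x-z|\le2(V-2jW)t$.

If $t\le t_0$, the right side is at most $h^3e^{-|x-z|^2/4t}$. On the other hand, Lemma \ref{heat}(i) gives
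\begin{equation}\label{crude}
ch^2e^{-|x-z|^2/4t}\le G(x,z,t)\le h^{-N}e^{-|x-z|^2/4t}.
\end{equation}
So \eqref{ind} follows from \eqref{base}. This covers $j=0$.

Let $j\ge1$ and $t>t_0$. Write $t=t_1+t_2$ with $t_1,t_2\in k\mathbb N\cap[t/3,2t/3]$. Put $\xi=(x-z)/2t$ and $\zeta_*=x-2t_1\xi\in\Omega$. We estimate
\[
G_\sigma(x,z,t)=\int_\Omega G_\sigma(x,\zeta,t_1)\,G_\sigma(\zeta,z,t_2)\,d\zeta
\]
inside and outside the ball $B=B(\zeta_*,Wt)$. Note that $Wt_i\ge4h$.

Every node $\zeta'$ of a cell which meets $B$ satisfies $|\zeta'-\zeta_*|\le4Wt_i$ for $i=1,2$. If $\zeta'$ is interior, the induction hypothesis therefore applies to $(x,\zeta',t_1)$ and to $(\zeta',z,t_2)$. Hence both factors are nonnegative on $B$. Choose an interior node $\zeta'$ with $|\zeta'-\zeta_*|\le3h$. We have
\[
\frac{|x-\zeta'|^2}{4t_1}+\frac{|\zeta'-z|^2}{4t_2}=t|\xi|^2+\frac{t\,|\zeta'-\zeta_*|^2}{4t_1t_2}\le t|\xi|^2+1 .
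\]
Keeping only the basis function of $\zeta'$ in both factors, we see that the integral over $B$ is at least $ch^{-N-2}e^{-t|\xi|^2-\Lambda t}$.

For $\zeta\notin B$ put $\mathbf e=(\zeta-\zeta_*)/|\zeta-\zeta_*|$. Apply \eqref{up} to the first factor with $\xi-W\mathbf e$, and to the second with $\xi+W\mathbf e$. Both vectors have length at most $V$. The modulus of the integrand is at most
\[
h^{-2N}\exp\big(t/t_0-t|\xi|^2+tW^2-2W|\zeta-\zeta_*|\big)\le h^{-2N}\exp\big(-t|\xi|^2-(\ell^2-1)t/t_0\big).
\]
As $t>t_0$, the integral over $\Omega\setminus B$ has modulus at most $e^{-t|\xi|^2-\Lambda t}$. Since $ch^{-N-2}-1\ge h^{-N-1}$, the induction is complete.

Finally, $|x-z|\le V\bar t$ for all $x,z\in\Omega$, so \eqref{ind} holds at $t=\bar t$. Together with \eqref{up} and \eqref{crude} it gives $|\log(G_\sigma/G)|\le C\ell\bar t/t_0=CL^3\ell^7h/\bar t^{\,2}$.
\end{proof}

\subsection{The discrete control problem}

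The unknowns are $T>0$, $y^i\in Y_h$ and $w^i\in V_h$, $i=1,\dots,M$:
\begin{align*}
&T\to\min\\
&\text{s.t.}\\
(P_\sigma)\qquad&(y^i-y^{i-1},\phi)+\tau T(\nabla y^i,\nabla\phi)=\tau T(w^i,\phi)\quad\forall\phi\in Y_h,\qquad y^0=P_hy_0,\\
&|y^M-y_\Omega|\le\lambda\ \text{ at all nodes},\qquad a\le w^i+\alpha y^i\le b\ \text{ in }\Omega_h .
\end{align*}
We set $w^i=a$ outside $\overline\Omega_h$. The functions $\hat y_\sigma$ and $\hat w_\sigma$ on $Q_1$ equal $y^i$ and $w^i$ on $((i-1)\tau,i\tau]$. Put $v^i=w^{M+1-i}+\alpha y^{M+1-i}$ and
\[
k=\frac{\tau T}{1+\alpha\tau T},\qquad S_\sigma^i=(1+\alpha\tau T)^{-i}E_\sigma(ik),\qquad
r_\sigma(T,v)=S_\sigma^My_0+\tau T\sum_{i=1}^MS_\sigma^iv^i-I_hy_\Omega .
\]
The endpoint constraint reads $\|r_\sigma(T,v)\|_\infty\le\lambda$. Define $\delta_\sigma$ and $D_\sigma$ like $\delta$ and $D$, with $r_\sigma$ and discrete controls. Then $\delta_\sigma(T)=\max_{\|\mu\|\le1}D_\sigma(T,\mu)$, the maximum is attained at a measure on the interior nodes, and
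\[
D_\sigma(T,\mu)=\langle\mu,S_\sigma^My_0-I_hy_\Omega\rangle+\tau T\sum_{i=1}^MH_h(S_\sigma^i\mu),\qquad
H_h(\phi)=\sum_l\min\big(a(\phi,e_l),b(\phi,e_l)\big).
\]

\begin{proposition}\label{time}
Assume $(H1)$--$(H3)$. Then $(P_\sigma)$ has a solution, and its minimal time satisfies $|T_\sigma-T_*|\le C\ell^3h^2$. There is a measure $\mu_\sigma$ on the interior nodes, with $\|\mu_\sigma\|=1$ and $D(T_*,\mu_\sigma)\ge\lambda-C\ell^3h^2$, such that every solution has the following properties:
\begin{enumerate}[(i)]
\item its residual $r_\sigma$ equals $\pm\lambda$ on $\supp\mu_\sigma^\pm$;
\item the $l$-th nodal value of $v^i$ is $a$ if $(S_\sigma^i\mu_\sigma,e_l)>0$, and $b$ if $(S_\sigma^i\mu_\sigma,e_l)<0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $T\le\bar T:=T_*+1$. By \eqref{K1} and the analyticity of $S$,
\begin{equation}\label{Serr}
\|S_\sigma^i-S(s)\|\le C\min(1,\ell^2h^2/s)\qquad\text{for }(i-1)\tau T<s\le i\tau T,
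\end{equation}
both on $L^\infty$ and from $\mathcal M$ to $L^1$. In particular, the discrete states are uniformly bounded.

Choose $\psi\in C_c^\infty(\Omega)$ with $\|\psi\|_1=1$ and $(\psi,y_0-y_\Omega)>\lambda$, and let $\psi_h$ be its Ritz projection. Testing the scheme with $\psi_h$ gives $|(y^M-y_0,\psi_h)|\le CT$. Hence there is $T_1\in(0,T_*)$ such that $\delta_\sigma(T)>\lambda$ for $T\le T_1$ and small $h$.

Let $\|\mu\|\le1$ and $\phi=\varphi_\mu(s)$. Then
\[
|H_h(\phi)-H(\phi)|\le(b-a)\sum_l\min\big((\phi^+,e_l),(\phi^-,e_l)\big)+C\|\phi\|_{L^1(\Omega\setminus\Omega_h)} .
\]
The last term is controlled by \eqref{Serr}, because $S^i_\sigma\mu$ vanishes outside $\Omega_h$. To bound the sum, extend $\phi$ by zero. Its Laplacian on $\mathbb R^N$ is a measure of mass at most $2\|\Delta\phi\|_1\le C/s$. Let $\mathcal G$ be convolution with $g(\cdot,h^2)$. On $\supp e_l$ we have $\mathcal G\phi^\pm\ge ch^{-N}(\phi^\pm,e_l)$. So the sum is at most
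\[
C\int_{\mathbb R^N}\min(\mathcal G\phi^+,\mathcal G\phi^-)=\frac C2\int_{\mathbb R^N}\big(|\phi|-|\mathcal G\phi|\big)\le C\int_{\mathbb R^N}|\phi-\mathcal G\phi|\le C\min(1,h^2/s).
\]

The functional $H_h$ is Lipschitz on $L^1$, uniformly in $h$. Using \eqref{Serr} and integrating in $s$, we obtain
\[
|D_\sigma(T,\mu)-D(T,\mu)|+|\delta_\sigma(T)-\delta(T)|\le C\ell^3h^2\qquad(T_1\le T\le\bar T).
\]
By \eqref{decay}, the continuous function $\delta_\sigma$ first takes the value $\lambda$ at a time $T_\sigma$ with $|T_\sigma-T_*|\le C\ell^3h^2$. Let $\mu_\sigma$ be a nodal maximizer of $D_\sigma(T_\sigma,\cdot)$. The bound for $D(T_*,\mu_\sigma)$ follows from the last display and the Lipschitz continuity of $D$. For any solution, $\lambda\ge\|r_\sigma\|_\infty\ge\langle\mu_\sigma,r_\sigma\rangle\ge D_\sigma(T_\sigma,\mu_\sigma)=\lambda$. This gives (i) and (ii).
\end{proof}

\begin{remark}
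The estimate for $T_\sigma$ also holds for the $L^2$ ball of \cite{KK}, with the same proof, under $(H1)$--$(H3)$ and with $\|y_0-y_\Omega\|_2>\lambda$ as the last condition in $(H2)$. Indeed, \eqref{decay} remains valid, and the unit ball of $L^2$ is bounded in $\mathcal M$. In this setting the spatial order $h$ of \cite{KK} thus improves, up to logarithms, to the order $h^2$ observed there numerically.
\end{remark}

\subsection{Convergence and error estimates}

We can now prove the main result.

\begin{theorem}\label{main}
Assume $(H1)$--$(H3)$, let $h$ be sufficiently small, and let $(T_\sigma,\hat y_\sigma,\hat w_\sigma)$ be any globally optimal solution of $(P_\sigma)$. Let $1\le q<\infty$.
\begin{enumerate}[(i)]
\item We have $|T_\sigma-T_*|\le Ch^2|\log h|^3$. As $h\to0$, $\hat w_\sigma\to\hat w_*$ and $\hat y_\sigma\to\hat y_*$ in $L^q(Q_1)$.
\item If $y_\Omega$ is regular, and hence for an open and dense set of targets in $\mathcal T$,
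\[
\|\hat w_\sigma-\hat w_*\|_{L^q(Q_1)}+\|\hat y_\sigma-\hat y_*\|_{L^q(Q_1)}\le C\big(h|\log h|^{12}\big)^{1/q}.
\]
\item If $y_\Omega$ is regular and $u_*$ is not constant, then $\|\hat w_\sigma-\hat w_*\|_{L^q(Q_1)}\ge ch^{1/q}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The first estimate is Proposition \ref{time}. Define $v_\sigma$ on $Q_{T_*}$ by $v_\sigma(s)=v^i$ for $s\in J_i:=((i-1)\tau T_*,i\tau T_*]$. Since $\|S(s)-S(sT_\sigma/T_*)\|\le C|T_\sigma-T_*|$, estimate \eqref{Serr} gives
\begin{equation}\label{res}
\Big\|r_\sigma-r_*-\int_0^{T_*}S(s)(v_\sigma-v_*)(s)\,ds\Big\|_\infty\le C\ell^3h^2 .
\end{equation}
So every weak$^*$ limit of $v_\sigma$ is feasible at time $T_*$, and therefore equals $v_*$. As $v_*$ takes only the values $a$ and $b$, we get $v_\sigma\to v_*$ in $L^1(Q_{T_*})$. Moreover, $r_\sigma\to r_*$ uniformly.

The same computation at the time $i\tau T_*$ gives
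\[
\|y^i-y_*(i\tau T_*)\|_1\le C\big(\|v_\sigma-v_*\|_{L^1(Q_{T_*})}+\ell^3h^2+\min(1,\ell^2h^2/(i\tau))\big).
\]
We have $\|\partial_tS(t)y_0\|_2\le C/t$ and $y_*-S(\cdot)y_0\in H^1(0,T_*;L^2(\Omega))$. So replacing $y_*$ by its values at the grid times costs at most $C\tau|\log\tau|$ in $L^1$. Hence
\begin{equation}\label{state}
\|\hat y_\sigma-\hat y_*\|_{L^1(Q_1)}+\|\hat w_\sigma-\hat w_*\|_{L^1(Q_1)}\le C\big(\|v_\sigma-v_*\|_{L^1(Q_{T_*})}+\ell^3h^2\big).
\end{equation}
All these functions are uniformly bounded, so (i) follows.

\medskip
(ii) By \eqref{state} and boundedness, it suffices to show that the set $Z=\{v_\sigma\ne v_*\}$ has measure at most $C\ell^{12}h$.

\emph{Step 1: the multiplier.} Since $r_\sigma\to r_*$ uniformly, Proposition \ref{time}(i) shows that $\mu_\sigma$ is adapted and that
\[
\rho:=\max\{|z-x_j|:\ z\in B_j\cap\supp\mu_\sigma,\ 1\le j\le n\}\to0 .
\]
Lemma \ref{dual} gives
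\begin{equation}\label{mom}
\int_{B_j}|z-x_j|\,d|\mu_\sigma|+|\mu_\sigma(B_j)-m_j|\le C\ell^{3/2}h .
\end{equation}

\emph{Step 2: the sign of the discrete adjoint state.} Let $s\in J_i$, $s\ge2\ell^{12}h$ and $t=ik$. Then $|t-s|\le C\ell^3h^2$. For an interior node $x$ and $z\in B_j\cap\supp\mu_\sigma$, Theorem \ref{kernel} and Lemma \ref{heat}(ii) give $G_\sigma(x,z,t)>0$ and
\[
\Big|\log\frac{G_\sigma(x,z,t)}{G(x,x_j,s)}\Big|\le C\frac{\ell^7h}{s^2}+C\frac{|z-x_j|}s .
\]
We exponentiate and integrate against $|\mu_\sigma|$. If $s\ge\rho$, then $e^{\pm C|z-x_j|/s}=1+O(|z-x_j|/s)$, and \eqref{mom} yields
\[
\frac1{|m_j|}\int_{B_j}e^{\pm C|z-x_j|/s}\,d|\mu_\sigma|=1+O(\ell^{3/2}h/s),
\]
where $\ell^{3/2}h/s$ is small. If $s<\rho$, we use $|z-x_j|\le\rho$ and the mass estimate in \eqref{mom}. In both cases
\begin{equation}\label{rel}
s\,\Big|\log\frac{\int_{B_j}G_\sigma(x,z,t)\,d|\mu_\sigma|(z)}{|m_j|\,G(x,x_j,s)}\Big|\le C\theta(s),\qquad\theta(s):=\frac{\ell^7h}s+\rho\,\mathbf 1_{\{s<\rho\}} .
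\end{equation}

If $n=1$, set $f=+\infty$ or $f=-\infty$ according to the sign of $m_1$. By \eqref{rel}, $S_\sigma^i\mu_\sigma$ has the strict sign of $f(\cdot,s)$ at every interior node where $|f|>C\theta(s)$.

Now let $x$ be any point with $d(x)>3h$ and $|f(x,s)|>C_2\theta(s)$, where $C_2$ is large. All nodes within distance $2h$ of $x$ are interior. By the bound for $\nabla_xf$ in Lemma \ref{level}, $S_\sigma^i\mu_\sigma$ has the sign of $f(x,s)$ at each of them. Proposition \ref{time}(ii), applied to the vertices of a cell containing $x$, gives $v_\sigma(x,s)=v_*(x,s)$. Thus $Z\subset Z_1\cup Z_2\cup Z_3$, where
\begin{gather*}
Z_1=\{s<2\ell^{12}h\},\qquad Z_2=\{d\le3h\}\cup\{s\ge2\ell^{12}h,\ |f|\le C\ell^7h/s\},\\
Z_3=\{s<\rho,\ |f|\le C\rho\}.
\end{gather*}
By \eqref{sub},
\begin{equation}\label{Z}
|Z_1|\le C\ell^{12}h,\qquad|Z_2|\le C\ell^8h,\qquad|Z_3|\le C\rho^2 .
\end{equation}

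\emph{Step 3: the size of $\rho$.} Let $z\in B_j\cap\supp\mu_\sigma$ satisfy $|z-x_j|=\rho$. Since $|r_\sigma(z)|=\lambda$, estimates \eqref{quad} and \eqref{res} give
\[
c\rho^2\le|r_\sigma(z)-r_*(z)|\le C\ell^3h^2+(b-a)\int_Zg(z-x,s)\,dx\,ds .
\]
The integral over $Z_1$ is at most $2\ell^{12}h$. On $Z_2\cup Z_3$, $\min(d,|f|)$ tends to zero uniformly as $h\to0$. By Lemma \ref{level}, this function is bounded below on a fixed cylinder $B(x_j,\varrho)\times(0,s_1)$. Hence $Z_2\cup Z_3$ avoids that cylinder, and $g(z-x,s)\le Cs$ on $Z_2\cup Z_3$. As $s<\rho$ on $Z_3$, it follows from \eqref{Z} that
\[
\rho^2\le C\ell^{12}h+C\rho^3 .
\]
Since $\rho\to0$, we conclude that $\rho^2\le C\ell^{12}h$. Now \eqref{Z} proves (ii).

\medskip
(iii) Here $n\ge2$. By Lemma \ref{level}, $f$ has a zero in $\Omega\times(0,s_0)$, and $\nabla_xf\ne0$ there. Near this point the zero set is a smooth graph in a spatial direction. Since $y_*$ is continuous, $w_*=u_*-\alpha y_*$ jumps by $b-a$ across the corresponding graph.

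The function $\hat w_\sigma$ is bounded and piecewise linear, so it is Lipschitz in $x\in\Omega_h$ with constant $C/h$. On each line in that direction which crosses the graph, we therefore have $|\hat w_\sigma-\hat w_*|\ge(b-a)/4$ on a segment of length $ch$. Integration over these lines gives (iii).
\end{proof}

\subsection{An example}

The following example shows that the case in Theorem \ref{main}(iii) occurs.

\begin{example}
Let $\phi_1>0$ and $\phi_2$ be the first two Dirichlet eigenfunctions of $-\Delta$, and let $\lambda_1$ be the first eigenvalue. Take $a<0<b$, $\lambda<\min(-a,b)/(\lambda_1+\alpha)$ and $y_0=A\phi_2$. A constant control $u\in\{a,b\}$ gives
\[
\|y(T)\|_\infty\ge\frac{|(y(T),\phi_1)|}{\|\phi_1\|_1}=|u|\,\frac{1-e^{-(\lambda_1+\alpha)T}}{\lambda_1+\alpha}.
\]
For targets near $0$, such a control can thus be feasible only up to a time which does not depend on $A$. Testing the state equation with $\phi_2$ shows that $T_*\to\infty$ as $A\to\infty$, uniformly for these targets.

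So, for large $A$, the control $u_*$ is nonconstant for every target in a neighborhood of $0$ in $X$. For an open and dense subset of this neighborhood and small $h$,
\[
ch\le\|\hat w_\sigma-\hat w_*\|_{L^1(Q_1)}\le Ch|\log h|^{12},
\]
although \eqref{MC} fails for every $\kappa>0$.
\end{example}

\end{document}
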